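# How Many Evaluations per Cell Does Optimistic Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** StoSOO (Valko, Carpentier & Munos, 2013) maximizes a noisy function by evaluating each cell of a hierarchical partition $k$ times before splitting it. For a budget $n$, its rate is proved with $k=n/\log^3 n$ and near-optimality dimension $d=0$. We ask how far $k$ can be lowered. For searches that keep a prescribed number of best cells at each depth, we determine the minimax loss, up to logarithms, for every $k\le n/\log^3n$ and every $d$. The answer has a phase transition in the dimension $\beta$ of the partition. If $\beta>d+2$, the optimal rate forces $k=n^{2/(d+2)+o(1)}$. If $\beta\le d+2$, one evaluation per cell suffices, and the search can be that of the noiseless algorithm SequOOL. For quadratic maxima the transition is at dimension four. We also prove a lower bound for StoSOO itself. With three or more children per cell, every tuning that keeps its rate for $d=0$ has no polynomial rate for any $d>0$.

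## 1. Introduction

Let $f:\mathcal X\to\mathbb R$ be an unknown function with a maximizer $x^*$. An algorithm chooses $x_1,\dots,x_n$ sequentially and observes $r_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are i.i.d. with mean $0$ and variance $s^2>0$. It then returns a point $x(n)$ and suffers the loss
$$R_n=\Delta(x(n)),\qquad\text{where }\Delta(x)=f(x^*)-f(x).$$

Valko et al. (2013) adapted the noiseless tree search SOO (Munos, 2011) to this problem by averaging $k$ evaluations in each cell. Their loss bound contains a confidence width of order $k^{-1/2}$, so reaching $\tilde O(n^{-1/2})$ takes $k$ almost as large as $n$. Only $\log^3n$ cells can then be split. This is enough when the near-optimality dimension $d$ is zero, and they left $d>0$ for future work.

In this paper we find out when so large a $k$ is needed. We study *beam searches*, which evaluate cells $k$ times each and keep a prescribed number of the best ones at every depth. Let $\beta\ge d$ be the dimension of the partition, defined in Section 3.1. It equals $D/\alpha$ for a maximum of order $\alpha$ in $[0,1]^D$. We prove that the minimax loss of beam searches is, up to logarithmic factors,
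$$\rho(n,k)=\max\Big\{\,n^{-\frac1{d+2}},\ \ (k/n)^{\frac1d},\ \ k^{-\frac{\beta-d}{2\beta}}\,(k/n)^{\frac1\beta}\Big\},\tag{1}$$
where the middle term is omitted when $d=0$. Theorem 1 gives the lower bound and Theorem 2 the upper bound.

The rate (1) can be far below $k^{-1/2}$. With $k=1$ and $\beta\le d+2$, it equals the optimal rate $n^{-1/(d+2)}$. The algorithm that attains it uses each reward in one ranking and then discards it. Theorem 1 also covers StoSOO, with weaker exponents, and shows that its original choice of $k$ is essentially forced (Corollary 2).

## 2. Background

The rate $\tilde O(n^{-1/(d+2)})$ is attained by HOO (Bubeck et al., 2011) and HCT (Azar et al., 2014) when the smoothness is known. POO (Grill et al., 2015) and StroquOOL (Bartlett et al., 2019) attain it when the smoothness is unknown. All of them steer the search with estimates as accurate as the loss they certify. HCT and StroquOOL evaluate some cells polynomially many times, while HOO and POO pool rewards over subtrees. StroquOOL in effect tries all dyadic values of $k$. To our knowledge, no earlier result shows that a single $k$ must fail, or proves a loss below $k^{-1/2}$ for a tree search that ranks cells by their own $k$ rewards. Table 1 summarizes what we obtain.

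**Table 1.** Beam searches, up to factors $n^{o(1)}$. Here $k^*=n^{2/(d+2)}$.

| | $\beta\le d+2$ | $\beta>d+2$ |
|---|---|---|
| minimax loss with $k=1$ | $n^{-1/(d+2)}$ | $n^{-1/\beta}$ |
| values of $k$ that attain $n^{-1/(d+2)}$ | every $k\le k^*$ | only $k=k^*$ |

Our upper bounds use the widths that Bartlett et al. (2019) designed for noiseless feedback in SequOOL. The idea that a large population can replace repeated evaluation comes from evolutionary computation (Fitzpatrick & Grefenstette, 1988; Dang & Lehre, 2015). Our analysis balances selection against random drift, as in population genetics (Kimura, 1962). For $d=0$ and $k=1$, the exponent $1/\max(2,\beta)$ in (1) is the one Carpentier & Valko (2015) found for infinitely many armed bandits, where arms are sampled repeatedly.

## 3. Algorithms

The partition is a $K$-ary tree with $K\ge2$. A node $v$ has a cell $\mathcal X_v$ and a representative $x_v\in\mathcal X_v$. The root cell is $\mathcal X$, and the cells of the children of $v$ partition $\mathcal X_v$. The *gap* of $v$ is $\Delta(x_v)$, and we write $g_v=\inf_{\mathcal X_v}\Delta$. Each node receives its own fresh evaluations.

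### 3.1 Assumptions

Fix $\gamma\in(0,1)$ and define $\beta$ by $K=\gamma^{-\beta}$. Fix $C\ge1$ and $d\in[0,\beta]$, and put $\kappa=\beta-d$. The following conditions are required at every depth $h$.

- **A1 (local smoothness).** $\Delta\le\gamma^h$ on the cell of depth $h$ that contains $x^*$.
- **A2 (near-optimality dimension).** At most $C\gamma^{-dh}$ nodes of depth $h$ have $g_v\le\gamma^h$.
- **A3 (weak Lipschitz property).** $\Delta\le C(g_v+\gamma^h)$ on every cell $\mathcal X_v$ of depth $h$.

Let $\mathcal F$ be the class of functions satisfying A1–A3. Conditions A1–A2 follow the metric-free formulation of Grill et al. (2015), with the scale of $f$ absorbed into $s$. When the cells separate points, they imply the assumptions of Valko et al. for $\ell(x,y)=\gamma^h$, where $h$ is the depth of the smallest cell containing $x$ and $y$. Condition A3 is a tree version of the assumption of Bubeck et al. (2011). Imposing it makes the lower bounds stronger, and Theorem 3 does without it.

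We will use the following consequence of A2. For $y\ge\gamma^h$,
$$\#\{v\text{ of depth }h:\ g_v\le y\}\le C\gamma^{-\kappa}K^hy^\kappa.\tag{2}$$
This is trivial for $y>1$. Otherwise take the largest $j\le h$ with $\gamma^j\ge y$. The nodes counted in (2) have at most $C\gamma^{-dj}$ ancestors of depth $j$, so there are at most $C\gamma^{-dj}K^{h-j}=CK^h\gamma^{\kappa j}$ of them.

Throughout, $\sigma=s/\sqrt k$ and logarithms are natural. The symbols $\lesssim,\gtrsim$ hide constants depending on $K,\gamma,d,C,s$, and on $\theta$ where it appears. The symbols $\tilde O,\tilde\Theta$ also hide powers of $\log n$. We always assume that $n$ exceeds a constant of the same kind. All estimates are uniform in $k$ and $f$.

### 3.2 Beam search

> **Algorithm 1: Beam search**
>
> **Parameters:** $k$, and positive integer widths $W_0=1,W_1,\dots,W_H$ with $W_h\le KW_{h-1}$ and $kK\sum_{h<H}W_h\le n$.
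>
> **Initialization:** $S_0=\{\text{root}\}$.
>
> **For** $h=1,\dots,H$: the *candidates* are the children of the nodes of $S_{h-1}$. Evaluate each candidate $k$ times, and call the average its *score*. Let $S_h$ be the $W_h$ candidates of highest score. These nodes are *kept*.
>
> **Output:** one of the evaluated points.

In the lower bound, the widths and the output rule are arbitrary and may be tuned to $\mathcal F$. In the upper bounds we use the *Zipf search*:
$$H=N=\Big\lfloor\frac{n}{kK(1+\log n)}\Big\rfloor,\qquad W_h=\min\{K^h,\lfloor N/h\rfloor\}.$$
It respects the budget because $\sum_{h<N}W_h\le N(1+\log N)$. Since $W_N=1$, a single node remains at the end, and the Zipf search returns its representative. For $k=1$, this is SequOOL with the last survivor returned in place of the point of highest reward.

### 3.3 StoSOO

We need only three properties of StoSOO, which hold for all values of its parameters $k$, $h_{\max}$ and $\delta\in(0,1)$.

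1. A leaf with $j\ge1$ evaluations has a $b$-value equal to its average reward plus $\sqrt{\log(nk/\delta)/(2j)}$. An unevaluated leaf has $b$-value $+\infty$.
2. A leaf is evaluated or expanded only when its $b$-value is maximal among the leaves of its depth.
3. A leaf is expanded only after exactly $k$ evaluations, and the output is an evaluated point.

## 4. Analysis

### 4.1 Lower bounds

In this subsection the noise is Gaussian, $1\le k\le n$, $\eta=\log^{-3}n$ and $1\le m\le\log^{5/4}n$.

**Definition 1.** A node $u$ is *$m$-flat* if the values $f(x_v)$, for $v$ between $1$ and $m$ levels below $u$, lie in an interval of length $\eta\sigma$.

We first show that below a flat node, a beam search cannot favor any branch.

**Lemma 1.** *Let $u$ be $m$-flat and let $z$ lie $m$ levels below $u$. Every beam search keeps $z$ with probability at most $2(n/k)K^{-m}$.*

*Proof.* We may assume that $z$ has depth at most $H$. Let $u=z_0,\dots,z_m=z$ be the path from $u$ to $z$. Let $D_l$ be the number of kept nodes $l$ levels below $u$, and put $X_l=\mathbf 1\{z_l\text{ kept}\}/D_l$, with $0/0=0$.

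Condition on a history in which $z_{l-1}$ has just been kept. For each of the $KD_{l-1}\le n$ candidates $v$ below $u$, let $a_v$ be the conditional expectation of $\mathbf 1\{v\text{ kept}\}/D_l$. These numbers sum to at most $1$, so some $v$ has $a_v\le1/(KD_{l-1})$.

Exchanging the scores of $v$ and $z_l$ does not change $D_l$. Hence $a_{z_l}$ and $a_v$ are expectations of the same $[0,1]$-valued function under two Gaussian laws. Both laws have covariance $\sigma^2I$, and their means are at most $\sqrt2\eta\sigma$ apart. Their likelihood ratio therefore has $L^q$ norm at most $e^{q\eta^2}$. Hölder's inequality with $q=1/\eta$ gives
$$a_{z_l}\le a_v^{1-\eta}e^\eta\le\frac{(en)^\eta}{KD_{l-1}}.$$
Thus $\mathbb EX_l\le K^{-1}(en)^\eta\,\mathbb EX_{l-1}$, and so $\mathbb EX_m\le K^{-m}(en)^{m\eta}\le2K^{-m}$. We conclude with $D_m\le n/k$. ∎

The number of nodes that StoSOO expands at each depth depends on the data, so Lemma 1 does not apply to it. We show instead that reaching $z$ forces it to expand a supercritical branching process.

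**Lemma 2.** *Let $K\ge3$ and $0<\theta<1-1/\log K$. There are $A\ge1$ and $c>0$, depending only on $K$ and $\theta$, with the following property. If $u$ is $m$-flat, $z$ lies $m$ levels below $u$, and $K^{\theta m}\ge An/k$, then StoSOO leaves $z$ unexpanded with probability at least $c$.*

*Proof.* Draw the $k$ rewards of every node in advance. Let $J_v$ be the smallest of the $b$-values that $v$ has after $1,\dots,k$ evaluations. (Weber (1992) uses such a running minimum for Gittins indices.) Then $J_v=f(x_v)+Z_v$, where the $Z_v$ are i.i.d. and atomless.

Let $u=z_0,\dots,z_m=z$ be the path from $u$ to $z$. Put $V_0=\{u\}$, and let $V_l$ consist of the children $v$ of nodes of $V_{l-1}$ that satisfy $Z_v>Z_{z_l}+\eta\sigma$. For $l\ge1$, the set $V_l$ avoids the path, and flatness gives $J_v>J_{z_l}$ for all $v\in V_l$.

Suppose that $z$ is expanded. We claim that every $v\in V_l$ is expanded no later than $z_l$. This is trivial for $l=0$. By induction, $v$ is created no later than $z_l$. At some moment $z_l$ is evaluated or expanded while its $b$-value equals $J_{z_l}$. If $v$ were still a leaf at that moment, its $b$-value would be at least $J_v>J_{z_l}$, contradicting property 2. This proves the claim. At most $2n/k$ nodes are ever expanded, so it suffices to show that $\mathbb P(|V_m|>2n/k)\ge c$.

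Let $\bar F(y)=\mathbb P(Z_v>y)$. The variables $U_l=\bar F(Z_{z_l})$ are i.i.d. uniform on $[0,1]$. Adding $\eta\sigma$ to all $k$ noise variables of a node adds $\eta\sigma$ to $Z_v$, and changes their joint law by at most $\eta$ in total variation. Hence
$$p_l:=\bar F(Z_{z_l}+\eta\sigma)\ge U_l-\eta.$$
Given the variables on the path, $|V_l|$ is a branching process with binomial offspring and means $e_l=\frac{K-1}K\prod_{r\le l}Kp_r$.

We have $\mathbb E\log(KU_r)=\log K-1>\theta\log K$. By the strong law of large numbers, there is $c_0>0$ such that, with probability at least $3/4$, $\prod_{r\le l}KU_r\ge c_0K^{\theta l}$ for all $l$. Also with probability at least $3/4$, all of $U_1,\dots,U_m$ exceed $1/(4m)$, in which case $\prod_{r\le m}(1-\eta/U_r)\ge1-4m^2\eta\ge1/2$. So with probability at least $1/2$,
$$e_l\ge c_0K^{\theta l}/4\quad\text{for all }1\le l\le m.$$
Fix path variables with this property. The variance of a binomial is at most its mean, so induction gives $\mathbb E|V_m|^2/e_m^2\le1+\sum_{l\le m}1/e_l$, which is bounded in terms of $K$ and $\theta$. By the Paley–Zygmund inequality, $|V_m|\ge e_m/2$ with probability bounded below. Any $A>\max(1,16/c_0)$ now works. ∎

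We now hide the maximizer below a flat node.

**Theorem 1.** *Let the noise be Gaussian and $1\le k\le n$.*

*(a) Every beam search satisfies $\ \sup_{f\in\mathcal F}\mathbb ER_n\gtrsim\rho(n,k)/\log^3n$.*

*(b) Let $K\ge3$ and $0<\theta<1-1/\log K$. For all $h_{\max}$ and $\delta$, StoSOO satisfies*
$$\sup_{f\in\mathcal F}\mathbb ER_n\gtrsim\frac1{\log^3n}\max\Big\{(k/n)^{\frac1{\theta d}},\ k^{-\frac\kappa{2\beta}}(k/n)^{\frac1{\theta\beta}}\Big\},$$
*where the first term is omitted when $d=0$.*

*Proof.* **The functions.** Take a point $x^*$ and an integer $j\ge0$, and put $i=i(j)=\lceil j\kappa/\beta\rceil\le j$. Let $u_h$ be the node of depth $h$ whose cell contains $x^*$, and let $\lambda(x)=\sup\{h:x\in\mathcal X_{u_h}\}$. With $\gamma^\infty=0$, define
$$f_{x^*,j}(x)=\begin{cases}-\gamma^{\lambda(x)}&\text{if }\lambda(x)<i,\\-\gamma^{\max(\lambda(x),\,j)}&\text{otherwise.}\end{cases}$$
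A1 is immediate. A3 holds because the function is constant on every cell off the path $(u_h)$. For A2, a node $v\ne u_h$ of depth $h$ has $g_v\le\gamma^h$ only if $i<h\le j$ and $v$ lies below $u_i$. At such a depth there are $K^{h-i}\le K^{hd/\beta}=\gamma^{-dh}$ nodes below $u_i$, including $u_h$. So $f_{x^*,j}\in\mathcal F$.

**The terms that depend on $k$.** Let $m\geq1$ be the least integer with $K^m\ge4n/k$ in case (a), or with $K^{\theta m}\ge An/k$ in case (b). Build a path from the root by letting $u_{h+1}$ be a child of $u_h$ whose cell does not contain $x_{u_h}$. Then $\mathcal X_{u_{h+1}}$ contains no representative of depth at most $h$.

Given $j$, put $L=i(j)+m$, pick $x^*\in\mathcal X_{u_{L+1}}$ and let $f=f_{x^*,j}$. If $u_L$ is not expanded, every evaluated point has $\lambda\le L$. Lemmas 1 and 2 therefore show that
$$u_i\text{ is }m\text{-flat}\quad\Longrightarrow\quad\mathbb ER_n\gtrsim\gamma^{\max(L,j)}.\tag{3}$$

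If $d>0$, apply (3) with $j_1=\lceil m\beta/d\rceil$. Since $j-i(j)=\lfloor jd/\beta\rfloor$, we have $L=j_1$. All representatives at most $m$ levels below $u_i$ have the value $-\gamma^{j_1}$, so $u_i$ is $m$-flat. This gives
$$\mathbb ER_n\gtrsim\gamma^{i(j_1)+m}=\gamma^{j_1}\gtrsim K^{-m/d}.$$

For any $d$, apply (3) with the least $j_2$ such that $\gamma^{j_2}\le\eta\sigma$. On $\mathcal X_{u_i}$ the function takes values in $[-\gamma^{j_2},0]$, so $u_i$ is $m$-flat. If $j_2\le i(j_2)+m$, we get
$$\sup_{f\in\mathcal F}\mathbb ER_n\gtrsim\gamma^{i(j_2)+m}\gtrsim(\eta\sigma)^{\kappa/\beta}K^{-m/\beta}.$$
Otherwise $d>0$ and $j_2>j_1$, and the same inequality follows from the bound for $j_1$. Substituting the value of $m$ proves (b), and proves (a) for the last two terms of (1).

**The term $n^{-1/(d+2)}$.** This is the standard argument of Auer et al. (2002). Take the least $j$ with $n\gamma^{(d+2)j}\le s^2/4$, and fix a node $u$ of depth $i(j)$. It has $M\ge\max(2,\gamma^{-dj})$ descendants $z$ of depth $j+1$. There is a function $f_0$, equal to $-\gamma^j$ on $\mathcal X_u$, such that each $f_{x_z,j}$ differs from $f_0$ only on $\mathcal X_z$, and by at most $\gamma^j$.

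By the inequalities of Pinsker and Jensen, the probability under $f_{x_z,j}$ that $x(n)\in\mathcal X_z$, averaged over $z$, is at most
$$\frac1M+\sqrt{\frac{n\gamma^{2j}}{4s^2M}}\le\frac34.$$
For some $z$ the expected loss is thus at least $\gamma^j/4\gtrsim n^{-1/(d+2)}$. ∎

### 4.2 Upper bounds

In this subsection the noise has any log-concave density, such as a Gaussian, truncated Gaussian or uniform one. The noise in a score, divided by $\sigma$, then has a log-concave density $\varphi$ with mean $0$ and variance $1$. Let $Z$ have this density and let $F$ be its distribution function. We use the known bounds
$$\varphi\le1,\qquad\mathbb P(|Z|>y)\le e^{1-y},\qquad\min(F,1-F)\le\sqrt3\,\varphi.\tag{4}$$
The first two are in Lovász & Vempala (2007, Section 5), and the third is in Bobkov (1999, Proposition 4.1).

We start with a single round of selection.

**Lemma 3.** *Let $Y_v=\mu_v+Z_v$ be finitely many scores, where the $Z_v$ are i.i.d. with density $\varphi$. Let $S$ be the set of indices of the $W\ge1$ highest scores, and let $\pi_v=\mathbb P(v\in S)$.*

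*(a) If $\mu_u\ge\mu_v$, then $0\le\pi_u-\pi_v\le2(\mu_u-\mu_v)$.*

*(b) If in addition $\pi_u\le3/4$, then $\pi_v\le\pi_ue^{-(\mu_u-\mu_v)/16}$.*

*(c) Every set $B$ of indices satisfies $\operatorname{Var}|B\cap S|\le4|B|$.*

*Proof.* The claims are trivial if all indices are selected. Otherwise let $\Theta$ be the $W$-th highest score other than $Y_u$, and put $P_u(y)=\mathbb P(y+Z_u>\Theta)$. Then $\pi_u=P_u(\mu_u)$ and $P_u'(y)=\mathbb E\varphi(\Theta-y)\le1$.

Lower $\mu_u$ to $\mu_v$. Afterwards $u$ and $v$ are both selected with probability $P_u(\mu_v)$. No index other than $u$ loses probability, and the probabilities still sum to $W$. Hence
$$0\le P_u(\mu_v)-\pi_v\le\pi_u-P_u(\mu_v)\le\mu_u-\mu_v,$$
which proves (a).

Let $q_{uv}$ be the probability that $u\in S$ and that replacing $Y_v$ by an independent copy $Y_v'$ removes $u$ from $S$. By (4), $F(1-F)\le2\varphi$, so
$$q_{uu}=\mathbb E\big[(F(1-F))(\Theta-\mu_u)\big]\le2P_u'(\mu_u).$$
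For $v\ne u$, let $\psi_v(y)$ be the probability that exactly $W-1$ scores other than $Y_u,Y_v$ exceed $y$. Removal of $u$ requires this event at $y=Y_u$, together with $Y_v<Y_u<Y_v'$. Therefore
$$q_{uv}\le2\int\varphi(y-\mu_u)\,\varphi(y-\mu_v)\,\psi_v(y)\,dy.$$
The density of $\Theta$ is $\sum_{v\ne u}\varphi(y-\mu_v)\psi_v(y)$. Summing over all $v$, including $u$, gives $\sum_vq_{uv}\le4P_u'(\mu_u)$.

The Efron–Stein inequality states that $\operatorname{Var}X\le\sum_v\mathbb E(X-X^{(v)})_+^2$, where $X^{(v)}$ is $X$ with $Y_v$ replaced by $Y_v'$ (Boucheron et al., 2013, Theorem 3.1). One replacement lowers $|B\cap S|$ by at most one, and only by removing some $u\in B$. This proves (c).

For $B=\{u\}$, the same argument gives $P_u(1-P_u)\le4P_u'$ at every value of $\mu_u$. If $\pi_u\le3/4$, then $P_u'\ge P_u/16$ on $(-\infty,\mu_u]$. Integrating and using $\pi_v\le P_u(\mu_v)$ proves (b). ∎

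We now run the Zipf search with $k\le n/\log^3n$ on a function satisfying A1–A2. Note that $N\gtrsim\log^2n$. Write $\rho=\rho(n,k)\ge n^{-1/2}$ and $\varepsilon_0=\rho\log^an$, where the constant $a\ge1$ satisfies $a\beta\ge\kappa+3$, and also $ad\ge3$ if $d>0$. Since $R_n\le1$ by A1, we may assume $\varepsilon_0\le1$.

Let $\omega=3\sigma\log n$, and let $\xi$ be the event that every score is within $\omega$ of its mean. By (4), $\mathbb P(\xi)\ge1-1/n$.

Fix $\varepsilon\in[\varepsilon_0,1]$, and let $L$ be the least integer with $\gamma^L\le\varepsilon$. Call a node *good* if it is the node of depth $L$ containing $x^*$, or an ancestor or descendant of that node. A good node of depth $h$ has gap at most $\max(\gamma^h,\varepsilon)$.

Put $\bar\varepsilon=\varepsilon+2\omega$. Let $h_0$ be the largest integer with $K^{h_0}\bar\varepsilon^{\,\kappa}\le N/\log^{3/2}n$, and let $G_0=K^{h_0-L}$. Then
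$$\frac1{G_0}\lesssim\frac kn\big(\varepsilon^{-d}+\omega^\kappa\varepsilon^{-\beta}\big)\log^{5/2}n\lesssim\log^{-1/2}n.\tag{5}$$
The last step uses the choice of $a$, and $k\le n/\log^3n$ when $d=0$. In particular $h_0>L$. Also $h_0\lesssim\log n$, because $\bar\varepsilon\ge n^{-1/2}$.

Confidence intervals are enough to analyze the first $h_0$ levels.

**Lemma 4.** *On $\xi$, every good node of depth at most $h_0$ is kept. If A3 holds, then also $R_n\lesssim\varepsilon+\sigma\log n$ on $\xi$.*

*Proof.* We use induction on $h\le h_0$. A good node $v$ of depth $h\ge1$ is a candidate, since its parent is good. On $\xi$, every candidate scoring at least as high as $v$ has gap at most $\gamma^h+\bar\varepsilon$. By (2), the number of these candidates is
$$\lesssim\gamma^{-dh}+K^h\bar\varepsilon^{\,\kappa}\le K^{h_0}(\gamma^{h_0\kappa}+\bar\varepsilon^{\,\kappa})\le2N/\log^{3/2}n.$$
For large $n$ this number is at most $N/h$. It is also at most $K^h$, so $v$ is kept.

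Only one node is kept at depth $N>L$, so there is a first depth $h>h_0$ at which a good candidate is rejected. On $\xi$, every $v\in S_h$ then has $g_v\le\bar\varepsilon$. The output lies in the cell of one of these nodes, and A3 gives $R_n\le C(\bar\varepsilon+\gamma^h)\le2C\bar\varepsilon$. ∎

To go below the noise level, assume from now on that $\varepsilon_0\le\varepsilon\le\sigma/\log^3n$, and put
$$T=\lfloor\sigma/(64K\varepsilon)\rfloor.$$
Then $\log^3n\lesssim T\lesssim\sqrt{n/k}\lesssim N/\sqrt{\log n}$, so $h_0+T\le N$. In Lemmas 5 and 6, we condition on any history up to depth $h_0$ in which all good nodes were kept. We do not condition on $\xi$.

*Step* $t$ is the selection at depth $h_0+t$. Let $w_t=W_{h_0+t}$, and let $G_t$ be the number of good nodes kept. Let $\pi_v$ be the probability that a candidate $v$ is kept, given the earlier steps. Write $p_t$ and $\bar\pi_t$ for the maximum and the average of $\pi_v$ over the candidates. Since $w_t\ge w_{t-1}/4$,
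$$p_t\ge\bar\pi_t=\frac{w_t}{Kw_{t-1}}\ge\frac1{4K}.$$
Define
$$\Lambda_t=\prod_{l=1}^tKp_l,\qquad M_t=\frac{G_t}{G_0\Lambda_t},\qquad\tau=\inf\{t:|M_t-1|>1/2\}.$$
The normalizer $\Lambda_t$ is known before step $t$. We have $\Lambda_t=(w_t/w_0)\prod_{l\le t}(p_l/\bar\pi_l)\ge w_t/w_0$. On $\{\tau>t\}$ we also have $\Lambda_t\le2w_t\le2N$, and therefore
$$\sum_{l\le t}\log(p_l/\bar\pi_l)\le\log(2N),\tag{6}$$
where every term is nonnegative.

Call step $t$ *saturated* if $p_t>3/4$. If $\tau\ge t$, there is a good candidate at step $t$, so the best candidate has gap at most $\varepsilon$. By Lemma 3(a), this candidate attains $p_t$. If the step is also unsaturated, Lemma 3(b) gives
$$\pi_v\le p_t\exp\Big(-\frac{(\Delta(x_v)-\varepsilon)_+}{16\sigma}\Big)\quad\text{for every candidate }v.\tag{7}$$

The next lemma shows that poor cells die out as long as the good nodes survive. For $u\in S_{h_0}$, let $D_t(u)$ be the number of its descendants kept at step $t$.

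**Lemma 5.** *For $\log^2n\le t\le T$,*
$$\mathbb E\Big[\mathbf 1\{\tau>t\}\frac{D_t(u)}{\Lambda_t}\Big]\le\exp\Big(-\frac{t\,(g_u-\varepsilon)_+}{32\sigma}\Big).$$

*Proof.* At most $1+\log_2N$ steps have $w_l>w_{l-1}$. At every other step $\bar\pi_l\le1/2$, so saturation implies $p_l/\bar\pi_l\ge3/2$. By (6), on $\{\tau>t\}$ only $O(\log n)$ of the first $t$ steps are saturated. The number $I_t$ of unsaturated ones is then at least $t/2$.

Let $y=(g_u-\varepsilon)_+/(16\sigma)$. Every descendant of $u$ has gap at least $g_u$. By (7) and $\pi_v\le p_t$, the process $\mathbf 1\{\tau>t\}D_t(u)e^{yI_t}/\Lambda_t$ is a supermartingale started at $1$. The claim follows. ∎

The decline of the poor cells leaves room for the good nodes, which protects them from random extinction.

**Lemma 6.** $\mathbb P(\tau\le T)=\tilde O(\rho^2/\varepsilon^2)$.

*Proof.* By Lemma 3(a), each of the $KG_{t-1}$ good candidates at step $t$ satisfies
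$$p_t\ge\pi_v\ge p_t-2\varepsilon/\sigma\ge p_t(1-8K\varepsilon/\sigma).$$
The total predictable drift of $M$ up to time $\min(\tau,T)$ is thus at most $\frac32\cdot8KT\varepsilon/\sigma\le3/16$ in absolute value. If $\tau\le T$, the martingale part of $M_\tau-1$ must exceed $1/4$ in absolute value.

By Lemma 3(c) and $\Lambda_t\ge\Lambda_{t-1}/4$, on $\{\tau\ge t\}$ the conditional variance of $M_t$ is at most
$$\frac{4KG_{t-1}}{(G_0\Lambda_t)^2}\le\frac{96K}{G_0\Lambda_{t-1}}.$$
Chebyshev's inequality for the stopped martingale gives
$$\mathbb P(\tau\le T)\lesssim\frac1{G_0}\sum_{t=0}^{T-1}\mathbb E\Big[\frac{\mathbf 1\{\tau>t\}}{\Lambda_t}\Big].\tag{8}$$

Since $1/\Lambda_t\le w_0/w_t\le2(h_0+t)$, the terms with $t<\log^2n$ sum to $O(\log^4n)$.

For larger $t$, we sum Lemma 5 over $u$, using $\sum_uD_t(u)=w_t\ge N/(4t)$. Group the nodes $u$ by the integer $r\ge1$ such that $r-1\le t(g_u-\varepsilon)_+/\sigma<r$. Since $\gamma^{h_0}\le\varepsilon\le\sigma/t$, we can apply (2) to group $r$ with $y=(r+1)\sigma/t$. We obtain
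$$\mathbb E\Big[\frac{\mathbf 1\{\tau>t\}}{\Lambda_t}\Big]\lesssim\frac tN\sum_{r\ge1}K^{h_0}\Big(\frac{(r+1)\sigma}t\Big)^\kappa e^{-(r-1)/32}\lesssim\frac{K^{h_0}\sigma^\kappa\,t^{1-\kappa}}N.$$
We insert this in (8). Using $K^{h_0}/G_0=K^L\lesssim\varepsilon^{-\beta}$, the first bound in (5), and $\varepsilon\le\sigma$, we get
$$\mathbb P(\tau\le T)=\tilde O\Big(\frac kn\,\sigma^\kappa\varepsilon^{-\beta}\max\{1,(\sigma/\varepsilon)^{2-\kappa}\}\Big).$$
If $\kappa\le2$, the expression in parentheses equals $s^2\varepsilon^{-d-2}/n\lesssim(\rho/\varepsilon)^{d+2}$. If $\kappa>2$, it is $\lesssim(\rho/\varepsilon)^\beta$, and $\beta\ge\kappa>2$. Since $\rho\le\varepsilon$, both cases give the claim. ∎

We can now match Theorem 1(a).

**Theorem 2.** *Let the noise be log-concave and $1\le k\le n/\log^3n$. For every $f\in\mathcal F$, the Zipf search satisfies $\mathbb ER_n=\tilde O(\rho(n,k))$.*

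*Proof.* If $\varepsilon_0>\sigma/\log^3n$, Lemma 4 with $\varepsilon=\varepsilon_0$ gives the result. Otherwise take any $\varepsilon\in[\varepsilon_0,\sigma/\log^3n]$. With probability at least $1-1/n$, all good nodes up to depth $h_0$ are kept. We condition on such a history.

Let $u\in S_{h_0}$ have $g_u>\varepsilon\log^2n$, so that $T(g_u-\varepsilon)/\sigma\gtrsim\log^2n$. Since $\Lambda_T\le2N$ on $\{\tau>T\}$, Lemma 5 gives
$$\mathbb P(\tau>T,\ D_T(u)\ge1)\le2N\exp\Big(-\frac{T(g_u-\varepsilon)}{32\sigma}\Big)\le n^{-2}.$$
We take a union bound over $u$ and apply Lemma 6. Except with probability $\tilde O(\rho^2/\varepsilon^2)$, the output lies in the cell of some $u\in S_{h_0}$ with $g_u\le\varepsilon\log^2n$. In that case A3 gives $R_n\le\varepsilon\log^3n$. As $1/n\le\rho^2$, we have shown unconditionally that
$$\mathbb P(R_n>y)=\tilde O(\rho^2/y^2)\quad\text{for }\varepsilon_0\log^3n\le y\le\sigma.$$
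Lemma 4 also gives $R_n\lesssim\sigma\log n$ on $\xi$. Integrating the tail,
$$\mathbb ER_n\le\varepsilon_0\log^3n+\tilde O(\rho^2/\varepsilon_0)+\tilde O(\rho^2/\sigma)+1/n=\tilde O(\rho).\qquad∎$$

Without A3, a near-optimal cell may contain poor representatives, so the last survivor is not a safe output. For $k=1$, we can remove A3 by changing only the output. For each integer $j$ with $\log^2n\le2^j\le N/2$, let *block* $j$ consist of the nodes evaluated at depths in $(2^j,2^{j+1}]$. The *block rule* finds the block with the highest average reward and returns the representative of a uniformly random node in it.

**Theorem 3.** *Let the noise be log-concave and let $f$ satisfy A1–A2. The Zipf search with $k=1$ and the block rule satisfies $\mathbb ER_n=\tilde O\big(n^{-1/\max(d+2,\,\beta)}\big)$.*

*Proof.* The claimed rate is $\rho=\rho(n,1)$. Each of the $O(\log n)$ blocks occupies a deterministic set of at least $N/2$ time steps. The average noise in a block thus has standard deviation $\tilde O(n^{-1/2})$. Hence $\mathbb ER_n\le\mathbb E\Gamma+\tilde O(n^{-1/2})$, where $\Gamma\le1$ is the smallest average gap of a block.

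Take $\varepsilon\in[\varepsilon_0,s/\log^3n]$. Suppose that all good nodes up to depth $h_0$ are kept and that $\tau>T$. There is a block with $T/4<2^j\le T/2$. Its depths correspond to steps $1\le t\le T$ with $w_t\le w_{t-1}$. Let $\bar\Delta_t$ be the average gap of the candidates at such a step. Then
$$\bar\Delta_t-\varepsilon\lesssim\log(p_t/\bar\pi_t).$$
At a saturated step this holds because $\bar\Delta_t\le1$ and $p_t/\bar\pi_t\ge3/2$. At an unsaturated step it follows by averaging (7), since $e^{-y/(16s)}\le1-cy$ on $[0,1]$ for some $c=c(s)>0$.

The numbers of candidates at the depths of one block differ by a factor of at most $4$. By (6), the average gap of this block is therefore $\lesssim\varepsilon+(\log n)/T\lesssim\varepsilon\log n$. Lemmas 4 and 6 now give $\mathbb P(\Gamma>y)=\tilde O(\rho^2/y^2)$ for $\varepsilon_0\log^3n\le y\le s$. Integrating yields $\mathbb E\Gamma=\tilde O(\rho)$. ∎

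Table 1 follows from Theorems 1 and 2. The second term of (1) is at most the first exactly when $k\le k^*$. The third term equals the first at $k=k^*$. It is nondecreasing in $k$ if $\beta\le d+2$, and strictly decreasing otherwise.

## 5. The case $d=0$

When $d=0$, the phase transition occurs for each individual function.

**Corollary 1.** *Let $d=0$, let the noise be Gaussian and let $k\le n/\log^3n$. For every $f\in\mathcal F$, the Zipf search satisfies*
$$\mathbb ER_n=\begin{cases}\tilde O(n^{-1/2})&\text{if }\beta\le2,\\[2pt]\tilde\Theta\big(k^{-1/2}(k/n)^{1/\beta}\big)&\text{if }\beta>2.\end{cases}$$

*Proof.* Theorem 2 gives the upper bounds. For the lower bound, take the least $j$ with $\gamma^j\le\sigma/\log^4n$ and the least $m$ with $K^m\ge4Cn/k$. Put $L=j+m<N$. By A2, at most $C$ nodes $z$ of depth $L$ have $g_z\le\gamma^L$. By A3, we have $\Delta\le2C\gamma^j$ on the cell of the depth-$j$ ancestor of any such $z$, so that ancestor is $m$-flat. By Lemma 1, with probability at least $1/2$ none of these nodes $z$ is kept. In that case $R_n>\gamma^L\gtrsim\sigma(k/n)^{1/\beta}/\log^4n$. ∎

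Next we show that StoSOO cannot be retuned to cover $d>0$ while keeping its guarantee for $d=0$.

**Corollary 2.** *Let $K\ge3$, let the noise be Gaussian, and let the parameters $k,h_{\max},\delta$ of StoSOO be arbitrary functions of $n$. Suppose that its worst-case expected loss is at most $n^{-1/2+o(1)}$ on one class $\mathcal F$ with $d=0$ and $\beta>2/(1-1/\log K)$. Then $k=n^{1-o(1)}$, and on every class with $d>0$ its worst-case expected loss is at least $n^{-o(1)}$.*

*Proof.* Choose $\theta<1-1/\log K$ with $\theta\beta>2$. For $d=0$, the bound of Theorem 1(b) is $n^{-1/2}(n/k)^{1/2-1/(\theta\beta)}/\log^3n$. This forces $n/k=n^{o(1)}$. For $d>0$, the first term of the same bound is then $n^{-o(1)}$. ∎

### 5.1 Some intuition

The following heuristic explains the transition. The scores of single cells locate the maximizer only to within the set of gap about $\sigma$, which has volume about $\sigma^\beta$. Inside this set the tree refines much faster than selection acts. The beam therefore spreads over about $n/k$ essentially random locations, the best of which has gap $\sigma(k/n)^{1/\beta}$.

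After that, further splitting barely moves the points, and the locations compete through their numbers of descendants. An advantage of $\varepsilon$ becomes visible after $T\approx\sigma/\varepsilon$ levels. With width $N/t$ at level $t$, random drift accumulates a variance of $\sum_{t\le T}t/N\approx T^2/N$. Up to logarithms, this is small when $\varepsilon$ exceeds $n^{-1/2}$. The loss is the larger of these two limits.

### 5.2 Examples

Let $\mathcal X=[0,1]^D$, and split each cell into $K$ equal parts along a longest side. For smoothness of order $\alpha$ we take $\gamma=K^{-\alpha/D}$, so that $\beta=D/\alpha$.

**Matching envelopes.** If $\Delta(x)$ lies between two positive multiples of $\|x-x^*\|^\alpha$, then A1–A3 hold with $d=0$ after rescaling. Under Gaussian noise, the Zipf search with $k=1$ attains $\tilde O(n^{-1/2})$ if and only if $D\le2\alpha$. Both test functions of Valko et al. satisfy this: $\beta=1/2$ for the two-sine product and $\beta=2$ for the garland. For a quadratic maximum, the loss is $\tilde O(n^{-1/2})$ when $D\le4$ and $\tilde\Theta(n^{-2/D})$ when $D\ge5$.

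**Envelopes of different orders.** Valko et al. give a function on $[0,1]$ with $x^2\le\Delta(x)\le\sqrt x$ that falls outside their $d=0$ analysis. It satisfies A1–A2 with $\beta=2$ and $d=3/2$. Theorem 3 gives $\tilde O(n^{-2/7})$ with one evaluation per cell, which matches the guarantee of POO up to logarithms.

**Hölder functions.** Every $\alpha$-Hölder function, $0<\alpha\le1$, satisfies A1–A3 with $d=\beta$ after rescaling. With $k=1$, the last survivor has expected loss $\tilde O(n^{-\alpha/(2\alpha+D)})$ in every dimension, without knowledge of $\alpha$ or of the noise level.

## 6. Conclusion

We determined, up to logarithms, the minimax loss of beam search as a function of the number of evaluations per cell. Repetition is unnecessary when $\beta\le d+2$. When $\beta>d+2$, the number of repetitions must be matched to $d$, which explains why StroquOOL has to try many values.

The lower bounds that depend on $k$ concern beam searches and StoSOO. They do not apply to methods that pool rewards across cells. The upper bounds concern the Zipf search, and they require the same noise law at every point. For StoSOO itself, we do not know whether $\theta$ can be replaced by $1$ in Theorem 1(b), and the case $K=2$ remains open.
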